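\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Weak}{{\sf Weak}}
\newcommand{\Strong}{{\sf Strong}}
\newcommand{\Super}{{\sf Super}}

\title{A Dichotomy for Non-uniformly Stable Matchings\\ with Monotone Blocking Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama showed that the existence of a stable matching in a bipartite graph can be decided in polynomial time when each edge is subject to either super-stability or strong stability. We let each edge carry an arbitrary monotone blocking rule, that is, an upward closed set of pairs of integer utility gains, and we classify all families of such rules. For each family, an explicit criterion tells whether the existence problem is NP-hard or is solvable in polynomial time, given membership tests for the rules. In particular, the rules that are at least as demanding as strong stability can be mixed freely, while combining any other rule with strong stability or super-stability makes the problem NP-hard. We also determine the families for which the stable matching polytope always has a linear description of polynomial size, and those for which the utility vectors of one side are always closed under maximum and minimum. Finally, we prove a dichotomy for the existence of a stable common independent set of two matroids.
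\end{abstract}

\section{Introduction}

In the model of Gale and Shapley~\cite{GS}, agents on two sides of a market are matched, and the matching is stable when no pair of agents blocks it. With strict preferences there is one obvious meaning of blocking. With ties there are several, and Irving~\cite{Irving} studied three. Under weak stability a pair blocks if both agents gain. Under strong stability it blocks if one gains and the other does not lose. Under super-stability it blocks if neither loses. A weakly stable matching always exists. For the other two notions existence can fail, but it can be decided in polynomial time.

Kamiyama~\cite{K24} proposed to let the notion vary from pair to pair. In his non-uniform stability, each edge is subject to either super-stability or strong stability. He gave a polynomial-time algorithm for the existence problem, a linear description of the associated polytope, and a lattice theorem. He later extended the algorithm to two arbitrary matroids~\cite{K26}.

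These results raise the following question. Exactly which notions of blocking can be mixed without losing the algorithm, the polytope, or the lattice? We answer it for all notions that depend monotonically on what the two agents gain. Each agent has a positive integer utility for each incident edge, and utility $0$ when unmatched. A \emph{rule} is an upward closed subset of $\Z^2$, and an edge blocks if the pair of gains of its ends lies in its rule. Irving's notions are three such rules. Other rules describe pairs that need a minimum gain, pairs that could block with a side payment, safety margins against errors in the utilities, and free or forced edges.

Fix a family $\cR$ of rules, finite or infinite, and let each edge take any rule from $\cR$. In Section~\ref{sec:alg}, we solve the existence problem in polynomial time, given membership tests for the rules, in the following cases.
\begin{itemize}
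\item For some integer $t\ge 0$, every rule contains $(1,-t)$ and $(0,t+1)$; or every rule contains $\{1\}\times\Z$.
\item The same holds with the two coordinates exchanged.
\item The complement of every rule is a Cartesian product.
\item Every rule consists of pairs with two positive coordinates.
\end{itemize}
The last two cases are easy. Kamiyama's algorithmic theorem concerns two of the rules allowed by the first case with $t=0$. In Section~\ref{sec:hard}, we prove that the problem is NP-hard for \emph{every} other family.

In Section~\ref{sec:poly}, we classify the polytopes. For each family, either a linear description can be written down in polynomial time, or finding a minimum-cost stable matching is NP-hard and there are no extended formulations of polynomial size. In Section~\ref{sec:str}, we characterize the families for which the utility vectors of one side always form a sublattice. The three boundaries are different. In Section~\ref{sec:mat}, we classify the existence problem for two matroids. There the algorithm of~\cite{K26} is extended to all rules that are at least as demanding as strong stability, but for $t\ge1$ the first case above is NP-hard in general.

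\subsection{Related work}

The closest results are those of Kamiyama~\cite{K24,K26}, and several other individual families have been studied. Cseh and Heeger~\cite{CH} proved that strong stability and super-stability become NP-hard with free edges. Manlove et al.~\cite{MIIMM} proved that weak stability becomes NP-hard with a forced edge. Cs\'aji~\cite{Csaji} studied edge-dependent positive thresholds on the gains, which fall under the last case above. Echenique and Galichon~\cite{EG} studied matchings that use no transfers but are stable against them. Chen, Skowron, and Sorge~\cite{CSS} studied robustness against changes in the preferences.

Cseh and Juhos~\cite{CJ} gave a classification in another direction: they fix one of Irving's notions and vary the type of the preferences. They showed that strong stability is tractable with ties on one side and asymmetric relations on the other, while it is NP-hard with partial orders on both sides~\cite{IMS}. Apart from the treatment of unmatched agents, their result covers our first case when all edges carry the smallest rule allowed for a given $t$.

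The form of our classification is modeled on Schaefer's theorem~\cite{Schaefer}. Our algorithms use Irving's idea of deleting the best edges of a deficient set~\cite{Irving}, and its matroid form from~\cite{K26}. The polyhedral part builds on a theorem of Kunysz~\cite{Kunysz} and on the idea of Teo and Sethuraman~\cite{TS} of decomposing a fractional solution along a chain. Lemma~\ref{lem:exchange} adapts the classical alternating-cycle proof of the lattice property; see~\cite{Manlove,K24}.

\section{Preliminaries}

Vectors are compared coordinatewise. For $X\subseteq\Z^2$, let $\up X$ be the set of points that are greater than or equal to some point of $X$. We refer to~\cite{Schrijver} for standard facts on bipartite matchings, matroids, and submodular function minimization.

\subsection{Setting}

Let $G=(V,E)$ be a finite simple bipartite graph with sides $V_1,V_2$. The notation $e=(v,w)$ indicates that $v\in V_1$ and $w\in V_2$. For $F\subseteq E$, we write $F(v)$ for the edges of $F$ at $v$, and $V_1(F)$ for the vertices $v\in V_1$ with $F(v)\ne\emptyset$. For $X\subseteq V_1$, we write $F(X)$ for the edges of $F$ that meet $X$, and $\Gamma_F(X)$ for their ends in $V_2$. The characteristic vector of $F$ is $\chi_F$.

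The \emph{options} of a vertex $v$ are the edges in $E(v)$ and the symbol $\emptyset$. A matching $\mu$ gives $v$ the option $\mu(v)$. Each option $o$ has an integer \emph{utility} $a_v(o)$, where $a_v(\emptyset)=0$ and $a_v(e)\ge1$ for $e\in E(v)$. We abbreviate $a_v(\mu(v))$ to $a_v(\mu)$, and we put $\mathbf a(\mu):=(a_v(\mu))_{v\in V_1}$.

\subsection{Blocking rules}

A \emph{rule} is a set $R\subseteq\Z^2$ with $R=\up R$. Every edge $e$ carries a rule $R_e$. For a matching $\mu$ and an edge $e=(v,w)\notin\mu$, the \emph{gain} of $e$ is
\[
g(e,\mu):=\bigl(a_v(e)-a_v(\mu),\ a_w(e)-a_w(\mu)\bigr).
\]
The edge $e$ \emph{blocks} $\mu$ if $g(e,\mu)\in R_e$, and $\mu$ is \emph{stable} if no edge blocks it. Irving's notions are the rules
\[
\Weak:=\up\{(1,1)\},\qquad \Strong:=\up\{(1,0),(0,1)\},\qquad \Super:=\up\{(0,0)\}.
\]
They depend only on the signs of the gains, and any preference list with ties can be represented by utilities. So the model of~\cite{K24} is the case $R_e\in\{\Strong,\Super\}$. The rule $\emptyset$ makes an edge free, and $\Z^2$ makes it forced. The rule $\{(p,q): p+q\ge1\}$ allows a side payment, and $\up\{(-k,-k)\}$ imposes a safety margin $k$.

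We fix a non-empty family $\cR$ of rules. An \emph{$\cR$-instance} is an instance in which every $R_e$ belongs to $\cR$. Utilities are encoded in binary, and our algorithms access the rules only by membership tests. Each of our hardness proofs uses a fixed finite subfamily of $\cR$ and utilities bounded by a constant that depends only on $\cR$.

\subsection{Conditions on a family}

Let $A$ be the set of points of $\Z^2$ that lie outside at least one rule of $\cR$. This set is downward closed, and it contains $g(e,\mu)$ whenever $\mu$ is stable and $e\notin\mu$. We consider the following conditions.
\begin{description}
\item[(W)] Every rule of $\cR$ is contained in $\Weak$.
\item[(S)] Every rule of $\cR$ contains $\Strong$. Equivalently, $(1,0),(0,1)\notin A$.
\item[(P)] The complement of every rule of $\cR$ has the form $X^1\times X^2$ with $X^1,X^2\subseteq\Z$.
\item[(O1)] There is no integer $q$ such that $(1,-q),(0,q)\in A$.
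\item[(U1)] There are no integers $p\ge1$ and $q$ such that $(p,-q),(-p,q)\in A$.
\end{description}
Conditions (O2) and (U2) are obtained from (O1) and (U1) by exchanging the coordinates. As we shall see, (O1) gives an optimal stable matching for $V_1$ in every solvable instance, and (U1) makes the utilities of $V_1$ unique. Put $R^t:=\up\{(1,-t),(0,t+1)\}$ for each integer $t\ge0$, and $R^\infty:=\up(\{1\}\times\Z)$.

\begin{lemma}\label{lem:cond}
\begin{enumerate}
\item[(i)] (O1) implies $(1,0)\notin A$, and (U1) implies (O1).
\item[(ii)] (O1) holds if and only if, for some $t\in\{0,1,\dots,\infty\}$, every rule of $\cR$ contains $R^t$.
\item[(iii)] (S) holds if and only if both (O1) and (O2) hold.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $(1,0)\in A$, then (O1) fails with $q=0$. If (O1) fails with $q$, then (U1) fails with $p=1$ and the same $q$.

(ii) Assume (O1), and let $t:=\sup\{q:(1,-q)\notin A\}$. By (i), $t\ge0$. If $t=\infty$, every rule contains $R^\infty$. Otherwise $(1,-t)\notin A$ and $(1,-t-1)\in A$, so $(0,t+1)\notin A$. Conversely, if every rule contains $R^t$ and $(1,-q)\in A$, then $q>t$, and hence $(0,q)\notin A$.

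(iii) This follows from (i), (ii), and $R^0=\Strong$.
\end{proof}

A rule $R$ \emph{depends on the first coordinate} if there is $(c_1,c_2)\in R$ with $(c_1-1,c_2)\notin R$, and similarly for the second coordinate. Only $\emptyset$ and $\Z^2$ depend on neither.

Suppose that each vertex $v$ has a list $L(v)$ of options. The convex hull of the matchings with $\mu(v)\in L(v)$ for all $v$ is a possibly empty face of the bipartite matching polytope
\begin{equation}\label{eq:matching}
x\ge0,\qquad x(E(v))\le1\quad(v\in V).
\end{equation}
The face is given by $x(e)=0$ for $e\in E(v)\setminus L(v)$, and by $x(E(v))=1$ when $\emptyset\notin L(v)$. We say that such a set of matchings is \emph{described by lists}. In polynomial time we can find a member of it or show that it is empty.

\section{Algorithm}\label{sec:alg}

The main case is (O1), which we assume until the end of the proof of Lemma~\ref{lem:correct}.

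Let $F\subseteq E$. For $v\in V_1$, let $b_F(v)$ be the largest utility for $v$ of an option in $F(v)\cup\{\emptyset\}$. Put
\[
T_F:=\{e=(v,w)\in F: a_v(e)=b_F(v)\}.
\]
An option $o$ of a vertex $w\in V_2$ is \emph{$F$-excluded} if some edge $f=(v,w)\in E$ with $f\ne o$ satisfies
\begin{equation}\label{eq:excl}
\bigl(a_v(f)-b_F(v),\ a_w(f)-a_w(o)\bigr)\in R_f .
\end{equation}
Here $f$ need not belong to $F$. An edge is $F$-excluded if it is so as an option of its end in $V_2$.

\begin{algorithm}[ht]
Set $F:=E$.\\
If some edge of $F$ is $F$-excluded, delete it from $F$ and repeat this step.\\
If no matching in $T_F$ covers $V_1(F)$, find an inclusion-wise minimal set $N\subseteq V_1(F)$ that no matching in $T_F$ covers, delete $T_F(N)$ from $F$, and go to Step~2.\\
Output a matching $\mu\subseteq T_F$ that covers $V_1(F)$ and gives no vertex of $V_2$ an $F$-excluded option. If there is none, output {\bf No}.
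\caption{Algorithm under (O1)}\label{alg:graph}
\end{algorithm}

The set $N$ is found by removing vertices one at a time. It is non-empty, so every deletion shrinks $F$. The matchings sought in Step~4 are described by lists. Hence Algorithm~\ref{alg:graph} runs in polynomial time.

\begin{lemma}\label{lem:excl}
Let $F\subseteq E$. A stable matching contained in $F$ gives no vertex of $V_2$ an $F$-excluded option. Conversely, every matching with the properties in Step~4 is stable.
\end{lemma}
\begin{proof}
Let $\mu\subseteq F$ be a matching, let $f=(v,w)\notin\mu$, and let $o=\mu(w)$. Since $a_v(\mu)\le b_F(v)$, the gain $g(f,\mu)$ is at least the vector in \eqref{eq:excl}. This proves the first statement. If $\mu\subseteq T_F$ covers $V_1(F)$, then $a_v(\mu)=b_F(v)$ for all $v\in V_1$, and the two vectors are equal. This proves the second.
\end{proof}

The next lemma is the only place in the analysis that uses (O1).

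\begin{lemma}\label{lem:prop}
Assume that $F$ contains no $F$-excluded edge, and let $\sigma\subseteq F$ be stable. If $e=(v,w)\in T_F$ and $\sigma(v)\notin T_F$, then $\sigma(w)$ is an edge outside $T_F$.
\end{lemma}
\begin{proof}
We have $a_v(\sigma)<a_v(e)$, also when $\sigma(v)=\emptyset$. Put $q:=a_w(\sigma)-a_w(e)$. Then $g(e,\sigma)\ge(1,-q)$, so $(1,-q)\in A$. By Lemma~\ref{lem:cond}(i), $q\ge1$. Thus $f:=\sigma(w)$ is an edge different from $e$. By (O1), $(0,q)\in R_f$. If $f$ were in $T_F$, then \eqref{eq:excl} would hold with $o=e$, and $e$ would be $F$-excluded.
\end{proof}

\begin{lemma}\label{lem:inv}
Throughout Algorithm~\ref{alg:graph}, the set $F$ contains every stable matching.
\end{lemma}
\begin{proof}
Let $\sigma\subseteq F$ be stable. By Lemma~\ref{lem:excl}, Step~2 deletes no edge of $\sigma$. Consider Step~3, and write $T:=T_F$. By Hall's theorem and the minimality of $N$, the inequality $|\Gamma_T(X)|<|X|$ holds for $X=N$ and for no proper subset of $N$. Let $N':=\{v\in N:\sigma(v)\in T\}$. The $|N'|$ partners of these vertices in $\sigma$ lie in $\Gamma_T(N)$. By Lemma~\ref{lem:prop}, none of them lies in $\Gamma_T(N\setminus N')$. Therefore
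\[
|\Gamma_T(N\setminus N')|\le|\Gamma_T(N)|-|N'|<|N\setminus N'|.
\]
Hence $N'=\emptyset$, which means that $\sigma\cap T(N)=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:graph} outputs a stable matching if one exists, and {\bf No} otherwise.
\end{lemma}
\begin{proof}
Any matching that it outputs is stable by Lemma~\ref{lem:excl}. Suppose that a stable matching $\sigma$ exists, and consider the set $F$ in Step~4. By Lemma~\ref{lem:inv}, $\sigma\subseteq F$. Among the matchings $\mu\subseteq T_F$ that cover $V_1(F)$, choose one that maximizes $|\mu\cap\sigma|$. We show that $\mu$ qualifies in Step~4.

No edge of $F$ is $F$-excluded. So if $\mu$ does not qualify, it leaves uncovered a vertex $w_0\in V_2$ whose option $\emptyset$ is $F$-excluded. By Lemma~\ref{lem:excl}, $\sigma$ covers $w_0$. Every vertex of $V_1$ covered by $\sigma$ is covered by $\mu$. Hence the component of $\mu\triangle\sigma$ at $w_0$ is a path $(w_0,v_1,w_1,\dots,v_k,w_k)$ with
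\[
\sigma(v_j)=(v_j,w_{j-1}),\qquad \mu(v_j)=(v_j,w_j),\qquad \sigma(w_k)=\emptyset.
\]
If $\sigma(v_j)\notin T_F$, then Lemma~\ref{lem:prop}, applied to $\mu(v_j)$, shows that $j<k$ and $\sigma(v_{j+1})\notin T_F$. There can be no largest such $j$, so the whole path lies in $T_F$. Switching $\mu$ along the path keeps $V_1(F)$ covered and increases $|\mu\cap\sigma|$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
If $\cR$ satisfies (O1), (O2), (P), or (W), then in polynomial time we can find a stable matching of an $\cR$-instance or show that there is none.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:correct} settles (O1), and (O2) is symmetric. Under (W), every weakly stable matching is stable, so it suffices to break ties and apply the algorithm of~\cite{GS}. Under (P), write $\Z^2\setminus R_e=X^1_e\times X^2_e$. Then the stable matchings are described by lists: for $v\in V_i$, the list $L(v)$ consists of the options $o$ such that $a_v(e)-a_v(o)\in X^i_e$ for every $e\in E(v)$ with $e\ne o$.
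\end{proof}

\section{Hardness}\label{sec:hard}

We now show that Theorem~\ref{thm:alg} cannot be extended to any other family, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
If $\cR$ satisfies none of (O1), (O2), (P), and (W), then deciding whether an $\cR$-instance has a stable matching is NP-hard.
\end{theorem}

The following lemma lets us restrict attention to perfect matchings. Its proof is in Section~\ref{sec:force}.

\begin{lemma}\label{lem:force}
Assume that (W) fails and that $\cR\not\subseteq\{\emptyset,\Z^2\}$. From an $\cR$-instance with $|V_1|=|V_2|$, we can construct in polynomial time an $\cR$-instance that has a stable matching if and only if the given one has a stable perfect matching.
\end{lemma}

Adding one constant to the utilities of all edges does not change the gains with respect to a perfect matching. We therefore describe an edge $(v,w)$ by a pair of integer \emph{values}, the first for $v$ and the second for $w$. Its utilities are these values plus a common constant, chosen to make all utilities positive.

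We use two types of \emph{gadgets}. Each has equally many vertices on the two sides, and has some \emph{terminals}, all on one side. In a perfect matching of a gadget, a terminal is \emph{low} if it receives value $0$, and \emph{high} if it receives a positive value.

\medskip\noindent
{\bf Selectors.} Assume that (O1) fails, and choose $q$ with $(1,-q),(0,q)\in A$. We may take $q\ge0$, because $q<0$ implies $(1,0),(0,0)\in A$. Choose $R,R'\in\cR$ with $(1,-q)\notin R$ and $(0,q)\notin R'$. A \emph{selector} with terminals $v_1,\dots,v_d\in V_1$ has further vertices $z\in V_1$ and $w_1,\dots,w_d,s\in V_2$. For each $j$ it has the following edges.
\[
\begin{array}{c|ccc}
\text{edge}&(v_j,w_j)&(z,w_j)&(v_j,s)\\\hline
\text{values}&(1,0)&(0,q)&(0,0)\\
\text{rule}&R&R'&R'
\end{array}
\]
It has exactly $d$ perfect matchings. The $j$th consists of $(v_j,s)$, $(z,w_j)$, and the edges $(v_k,w_k)$ with $k\ne j$, so $v_j$ is its only low terminal. This matching is stable: the edge $(v_j,w_j)$ has gain $(1,-q)$, and for $k\ne j$ the edges $(z,w_k)$ and $(v_k,s)$ have gains $(0,q)$ and $(-1,0)\le(0,q)$. If (O2) fails, the mirror construction gives selectors with terminals in $V_2$.

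\medskip\noindent
{\bf Switches.} This gadget is needed only in later sections. Assume that (U1) fails, and choose $p\ge1$ and $q$ with $(p,-q),(-p,q)\in A$. A \emph{switch} is a cycle of length four with one terminal, which lies in $V_1$. The edges of one perfect matching have values $(p,0)$ and a rule that omits $(p,-q)$. The edges of the other have values $(0,q)$ and a rule that omits $(-p,q)$. Both perfect matchings are stable, and the terminal is high in the first and low in the second.

\medskip\noindent
{\bf Links.} Assume that (P) fails. Then there are a rule $C\in\cR$ and integers with $(p,q'),(p',q)\notin C$ and $(p,q)\in C$. Necessarily $p'<p$ and $q'<q$. Let $(c_1,c_2)$ be a minimal point of $C$ in $[p',p]\times[q',q]$. Then $c_1>p'$ and $c_2>q'$, so
\begin{equation}\label{eq:corner}
(c_1,c_2)\in C,\qquad (c_1-1,c_2)\notin C,\qquad (c_1,c_2-1)\notin C.
\end{equation}
A \emph{link} is an edge with values $(c_1,c_2)$ and rule $C$ that joins a terminal in $V_1$ to a terminal in $V_2$.

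\begin{lemma}\label{lem:network}
Consider an instance made of disjoint gadgets and of links. Its perfect matchings are the unions of one perfect matching from each gadget. Such a matching is stable if and only if no link has two low ends.
\end{lemma}
\begin{proof}
In a gadget with terminals in $V_1$, the vertices in $V_2$ have no neighbors outside the gadget. So a perfect matching matches all vertices of this gadget internally, and hence uses no link. No edge inside a gadget blocks. A link whose ends receive values $\alpha,\beta\ge0$ has gain $(c_1-\alpha,c_2-\beta)$. By \eqref{eq:corner}, it blocks exactly when $\alpha=\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from 3-SAT. For each variable, take a selector with two terminals in $V_2$, one for each of its literals. For each clause, take a selector with one terminal in $V_1$ for each of its literals. Link each clause terminal to the terminal of the same literal in $V_2$.

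A perfect matching defines a truth assignment, in which a literal is false if its terminal in $V_2$ is low. It also selects one literal from each clause, namely the one whose clause terminal is low. All assignments and selections occur. By Lemma~\ref{lem:network}, the matching is stable exactly when all selected literals are true. So a stable perfect matching exists if and only if the formula is satisfiable. Since (W) fails and $C\notin\{\emptyset,\Z^2\}$, Lemma~\ref{lem:force} completes the reduction.
\end{proof}

\begin{corollary}
Assume that $\cR$ contains $\Strong$ or $\Super$. Then the existence problem is solvable in polynomial time if (S) holds, and is NP-hard otherwise.
\end{corollary}
\begin{proof}
Here (W) and (P) fail, and $(1,-1),(-1,1)\in A$. Hence each of (O1) and (O2) implies $(1,0),(0,1)\notin A$, and so is equivalent to (S). Apply Theorems~\ref{thm:alg} and~\ref{thm:hard}.
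\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}\label{sec:force}

Some rule $R\in\cR$ contains a point with a non-positive coordinate. By symmetry, we may assume that $(\kappa,0)\in R$ for an integer $\kappa\ge1$. We call the vertices and edges of the given instance \emph{old}. In this proof we specify actual utilities rather than values.

\medskip\noindent
{\bf Case 1: $(\kappa,-\theta)\notin R$ for some integer $\theta\ge1$.}
Add $\theta$ to the utilities of all old edges. For each $w\in V_2$, add two new vertices to $V_1$, and join each of them to $w$ by an edge with utilities $(\kappa,1)$ and rule $R$.

In any matching, one of the two new edges at $w$ is unused, and its new end is unmatched. If $w$ is not covered by an old edge, the gain of this new edge is at least $(\kappa,0)$, so it blocks. Thus a stable matching covers $V_2$ by old edges, and it is a stable perfect matching of the given instance. Conversely, with respect to such a matching every new edge has gain at most $(\kappa,-\theta)$, and does not block.

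\medskip\noindent
{\bf Case 2: $\{\kappa\}\times\Z\subseteq R$.}
We may assume that some rule $C\in\cR$ depends on the first coordinate. Indeed, if $R\ne\Z^2$, then $R$ does. If $R=\Z^2$, take any $C\in\cR\setminus\{\emptyset,\Z^2\}$ and exchange the sides if necessary, which does not affect $R$. Choose $(c_1,c_2)\in C$ with $(c_1-1,c_2)\notin C$, and put $h:=1+|c_1|+|c_2|$.

Add $2h$ to the utilities of all old edges. Add vertices $z\in V_1$ and $s\in V_2$, and an edge $(z,s)$ with utilities $(\kappa,h)$ and rule $R$. For each old $v\in V_1$, add an edge $(v,s)$ with utilities $(h,h+c_2)$ and rule $C$.

A stable matching contains $(z,s)$, since otherwise the gain of this edge lies in $\{\kappa\}\times\Z$. If an old vertex $v\in V_1$ were unmatched, then $(v,s)$ would have gain $(h,c_2)\in C$. So the other edges of the matching form a stable perfect matching of the given instance. Conversely, add $(z,s)$ to such a matching. Then each edge $(v,s)$ has gain at most $(-h,c_2)\le(c_1-1,c_2)$, and does not block. \qed

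\section{Polyhedral Characterization}\label{sec:poly}

Let $\mathbf P$ be the convex hull of the characteristic vectors of the stable matchings. Its \emph{extension complexity} is the least number of facets of a polytope that has $\mathbf P$ as an affine image.

\begin{theorem}\label{thm:poly}
If $\cR$ satisfies (S), (P), (U1), or (U2), then for every $\cR$-instance a linear system in $\mathbb R^E$ that defines $\mathbf P$ can be computed in polynomial time. In particular, a stable matching of minimum total edge cost can be found in polynomial time.

For every other family, finding a minimum-cost stable matching is NP-hard, and there are arbitrarily large $\cR$-instances in which $\mathbf P$ has extension complexity $2^{\Omega(|E|^{1/4})}$.
\end{theorem}

For example, let $\cR=\{R^t\}$ with $1\le t<\infty$. Then (S) and (P) fail, and so do (U1) and (U2) because $(1,-t-1),(-1,t+1)\in A$. So for this family existence is easy but optimization is hard.

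We first describe the system used under (S). Let $e=(v,w)\in E$, let $\alpha$ be the utility of an option of $v$, and let $\beta$ be the utility of an option of $w$. If $(a_v(e)-\alpha,\,a_w(e)-\beta)\in R_e$, we call
\[
K(e,\alpha,\beta):=\{e\}\cup\{f\in E(v):a_v(f)>\alpha\}\cup\{f\in E(w):a_w(f)>\beta\}
\]
a \emph{guard}. There are polynomially many guards. If a matching $\mu$ misses this guard, then $e$ blocks $\mu$. If $e$ blocks $\mu$, then $\mu$ misses the guard $K(e,a_v(\mu),a_w(\mu))$. Thus a matching is stable if and only if it meets every guard.

\begin{lemma}\label{lem:guard}
Under (S), the polytope $\mathbf P$ is defined by \eqref{eq:matching} and the inequalities $x(K)\ge1$ for all guards $K$.
\end{lemma}

We prove this lemma in Section~\ref{sec:guard}. The remaining cases use the next two lemmas.

\begin{lemma}\label{lem:unique}
Under (U1), we have $\mathbf a(\mu)=\mathbf a(\sigma)$ for all stable matchings $\mu,\sigma$.
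\end{lemma}
\begin{proof}
Suppose that $p:=\max_{v\in V_1}|a_v(\mu)-a_v(\sigma)|\ge1$. We may assume that $a_v(\mu)-a_v(\sigma)=p$ for some $v\in V_1$. Let $e=(v,w):=\mu(v)$ and $q:=a_w(\sigma)-a_w(e)$. Then $(p,-q)=g(e,\sigma)\in A$, so $q\ge1$ by Lemma~\ref{lem:cond}(i). Hence $f:=\sigma(w)$ is an edge outside $\mu$. By the choice of $p$, we have $g(f,\mu)\ge(-p,q)$. Thus $(-p,q)\in A$, contrary to (U1).
\end{proof}

Assume that (O2), (U1), and (P) all fail. For a graph $H$, we define an instance $\mathcal I(H)$. Take a switch for each vertex of $H$. For each edge of $H$, take a selector with two terminals in $V_2$, and link these terminals to the switches of the two ends, one to each.

\begin{lemma}\label{lem:vc}
A set of vertices of $H$ is the set of high switches of a stable perfect matching of $\mathcal I(H)$ if and only if it is a vertex cover of $H$.
\end{lemma}
\begin{proof}
Each selector has exactly one low terminal, which can be chosen freely. By Lemma~\ref{lem:network}, stability says precisely that the switch linked to this terminal is high.
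\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemma~\ref{lem:guard} settles (S). Under (P), the stable matchings are described by the lists in the proof of Theorem~\ref{thm:alg}. Under (U1), condition (O1) holds, and we run Algorithm~\ref{alg:graph}. If it outputs {\bf No}, then $\mathbf P=\emptyset$. Otherwise, Lemmas~\ref{lem:excl}, \ref{lem:inv}, and~\ref{lem:unique} show that the stable matchings are exactly the matchings that qualify in Step~4, and these are described by lists. The case (U2) is symmetric.

Now assume that all four conditions fail. By Lemma~\ref{lem:cond}(iii) and symmetry, we may assume that (O2) fails. Let $H$ have $n$ vertices, and consider $\mathcal I(H)$. In each switch, mark the edge that makes its terminal high. Give the marked edges cost $-n$ and all other edges cost $-n-1$. Every perfect matching is cheaper than every non-perfect one, and a stable perfect matching exists. By Lemma~\ref{lem:vc}, a minimum-cost stable matching therefore yields a minimum vertex cover of $H$.

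The same lemma shows that the face $x(E)=|V_1|$ of $\mathbf P$, projected to the marked edges, is the vertex cover polytope of $H$. That polytope is affinely isomorphic to the stable set polytope of $H$. Fiorini et al.~\cite{FMPTW} constructed $n$-vertex graphs whose stable set polytopes have extension complexity $2^{\Omega(\sqrt n)}$. Taking faces and projections does not increase extension complexity, and $\mathcal I(H)$ has $O(n^2)$ edges. This gives the lower bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guard}}\label{sec:guard}

We need an exchange lemma, which is used again in Section~\ref{sec:str}.

\begin{lemma}\label{lem:exchange}
Assume (O1), and let $\mu,\sigma$ be stable. There are matchings $\mu^+,\mu^-$ such that $\{\mu^+(v),\mu^-(v)\}=\{\mu(v),\sigma(v)\}$ for every $v\in V$,
\[
\mathbf a(\mu^+)=\max\{\mathbf a(\mu),\mathbf a(\sigma)\},\qquad
\mathbf a(\mu^-)=\min\{\mathbf a(\mu),\mathbf a(\sigma)\},
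\]
and $\mu^+$ is stable. If (S) holds, then $\mu^-$ is stable too, and $\mathbf a(\sigma)\le\mathbf a(\mu)$ implies $a_w(\sigma)\ge a_w(\mu)$ for all $w\in V_2$.
\end{lemma}
\begin{proof}
Suppose that $v\in V_1$ strictly prefers $\mu$, that is, $a_v(\mu)>a_v(\sigma)$. Let $e=(v,w):=\mu(v)$ and $q:=a_w(\sigma)-a_w(e)$. Then $(1,-q)\in A$, so $q\ge1$ and $(0,q)\notin A$. Thus $\sigma(w)$ is an edge $f=(v',w)\notin\mu$. The gain $g(f,\mu)\in A$ has second coordinate $q$, so its first coordinate is negative. Hence $v'$ also strictly prefers $\mu$. Repeating this argument, we see that the component of $\mu\triangle\sigma$ at $v$ is a cycle, on which all vertices of $V_1$ strictly prefer $\mu$ and all vertices of $V_2$ strictly prefer $\sigma$.

Let $D$ be the union of these cycles, and put $\mu^+:=\sigma\triangle D$ and $\mu^-:=\mu\triangle D$. These matchings have the stated options and utilities. Let $e=(v,w)\notin\mu^+$, and choose $\nu\in\{\mu,\sigma\}$ with $\nu(w)=\mu^+(w)$. Then $e\notin\nu$ and $g(e,\mu^+)\le g(e,\nu)$. Hence $e$ does not block $\mu^+$.

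Under (S), condition (O2) also holds. So if a vertex of $V_2$ strictly prefers one of the two matchings, it lies on a cycle of $\mu\triangle\sigma$ whose vertices in $V_1$ strictly prefer the other. This proves the last assertion. It also shows that the vertices of $V_2$ that strictly prefer $\sigma$ are exactly those on $D$. Thus $\mu^-$ gives each vertex of $V_2$ the larger of its two utilities, and the argument for $\mu^+$ applies to $\mu^-$ with the sides exchanged.
\end{proof}

The inequalities of Lemma~\ref{lem:guard} are valid for $\mathbf P$. Conversely, let $x$ satisfy them. Kunysz~\cite{Kunysz} proved that the convex hull of the strongly stable matchings is defined by \eqref{eq:matching} and
\begin{equation}\label{eq:kunysz}
x(\{f\in E(v):a_v(f)\ge a_v(e)\})+x(\{f\in E(w):a_w(f)>a_w(e)\})\ge1
\end{equation}
for every edge $e$ and both orderings $v,w$ of its ends; see also~\cite[Theorem~2]{K24}. Under (S), each of these is a guard inequality. To see this, take the utility $a_w(e)$ at $w$, and at $v$ take the largest utility of an option that is worse than $e$. Hence $x=\sum_\mu\gamma_\mu\chi_\mu$ is a convex combination of strongly stable matchings.

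Put $\Phi(\mu):=\sum_{v\in V_1}a_v(\mu)$. By compactness, we can choose the combination so as to maximize $\sum_\mu\gamma_\mu\Phi(\mu)^2$. Let $\mathcal M$ be its support. Suppose that $\mathbf a(\mu)$ and $\mathbf a(\sigma)$ are incomparable for some $\mu,\sigma\in\mathcal M$. Apply Lemma~\ref{lem:exchange} to the instance in which all rules are replaced by $\Strong$. We obtain strongly stable matchings $\mu^+,\mu^-$ with $\chi_{\mu^+}+\chi_{\mu^-}=\chi_\mu+\chi_\sigma$. They have the same total $\Phi$-value as $\mu,\sigma$, and $\Phi(\mu^+)>\max\{\Phi(\mu),\Phi(\sigma)\}$. Moving a small weight from $\mu,\sigma$ to $\mu^+,\mu^-$ contradicts maximality. Thus the vectors $\mathbf a(\mu)$ with $\mu\in\mathcal M$ form a chain.

Let $K=K(e,\alpha,\beta)$ be a guard, where $e=(v,w)$. We show that every member of $\mathcal M$ meets $K$. If $|\mu\cap K|\le1$ for all $\mu\in\mathcal M$, this follows from $x(K)\ge1$. Otherwise, some $\mu\in\mathcal M$ has two edges in $K$. Neither is $e$, so $a_v(\mu)>\alpha$ and $a_w(\mu)>\beta$. Let $\sigma\in\mathcal M$. If $\mathbf a(\sigma)\ge\mathbf a(\mu)$, then $a_v(\sigma)>\alpha$. If $\mathbf a(\sigma)\le\mathbf a(\mu)$, then $a_w(\sigma)>\beta$ by Lemma~\ref{lem:exchange}. In both cases $\sigma$ meets $K$. Therefore every member of $\mathcal M$ is stable, and $x\in\mathbf P$. \qed

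\section{Structure}\label{sec:str}

Let $\mathcal L:=\{\mathbf a(\mu):\mu\text{ is stable}\}$. The lattice theorem of~\cite{K24} amounts to the statement that, for $\cR=\{\Strong,\Super\}$, this set is closed under coordinatewise maximum and minimum. A non-empty set with these two properties is a distributive lattice.

\begin{theorem}\label{thm:lattice}
\begin{enumerate}
\item[(i)] $\mathcal L$ is closed under maximum in every $\cR$-instance if and only if (O1) holds.
\item[(ii)] $\mathcal L$ is closed under both maximum and minimum in every $\cR$-instance if and only if (O1) and at least one of (S), (P), and (U1) hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Sufficiency is part of Lemma~\ref{lem:exchange}. If (O1) fails, consider a selector with two terminals in $V_1$, and its two stable perfect matchings. A matching that attains the maximum of their vectors must contain $(v_1,w_1)$ and $(v_2,w_2)$ and must cover $z$. This is impossible.

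(ii) By (i), we may assume (O1). Under (S), Lemma~\ref{lem:exchange} applies. Under (P), the stable matchings are described by lists, so the matching $\mu^-$ of that lemma is again stable. Under (U1), Lemma~\ref{lem:unique} gives $|\mathcal L|\le1$.

If these three conditions fail, then (O2) fails by Lemma~\ref{lem:cond}(iii). Consider $\mathcal I(H)$, where $H$ is a single edge. By Lemma~\ref{lem:vc}, each of its two switches is the only high switch of some stable perfect matching. A matching that attains the minimum of these two vectors covers $V_1$, so it is perfect, and it has no high switch. By Lemma~\ref{lem:vc}, it is not stable.
\end{proof}

\section{Matroid Constraints}\label{sec:mat}

Let $M_1,M_2$ be loopless matroids on a finite set $E$, given by independence oracles, with rank functions $\rk_i$ and closure operators $\cl_i$. Each $e\in E$ has positive integer utilities $a_1(e),a_2(e)$ and a rule $R_e\in\cR$. For $X\subseteq E$, let $\lambda_i(e,X)$ be the largest integer $\tau\ge1$ such that
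\[
e\in\cl_i(\{f\in X:a_i(f)\ge\tau\}),
\]
and let it be $0$ if there is none. This number belongs to $\{0\}\cup a_i(E)$ and is non-decreasing in $X$.

Let $I$ be a common independent set. For $e\in I$, we have $\lambda_i(e,I)=a_i(e)$. For $e\notin I$, the number $\lambda_i(e,I)$ is the least utility that must be given up in order to add $e$ to $I$ in $M_i$. We put
\[
g(e,I):=\bigl(a_1(e)-\lambda_1(e,I),\ a_2(e)-\lambda_2(e,I)\bigr),
\]
and call $I$ \emph{stable} if $g(e,I)\notin R_e$ for all $e\in E\setminus I$. For the two partition matroids of a bipartite graph, this is the earlier definition. For $\cR=\{\Strong,\Super\}$, it is the definition of~\cite{K26}. The classification uses one more condition.
\begin{description}
\item[(M)] For each $i\in\{1,2\}$, every rule of $\cR$ contains the $i$th unit vector, or no rule of $\cR$ depends on the $i$th coordinate.
\end{description}

\begin{theorem}\label{thm:mat}
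If $\cR$ satisfies (M) or (W), then in polynomial time we can find a stable common independent set or show that there is none. In particular, this holds under (S). For every other family, the existence problem is NP-hard, even for a graphic matroid and a partition matroid.
\end{theorem}

The theorem rests on two lemmas, which are proved in the subsections below.

\begin{lemma}\label{lem:matalg}
Under (S), in polynomial time we can find a stable common independent set or show that there is none.
\end{lemma}

\begin{lemma}\label{lem:mathard}
If (M) and (W) fail, the existence problem is NP-hard for a graphic matroid and a partition matroid.
\end{lemma}

We use a standard construction. Let $M$ be a matroid, let $X$ be a set of its elements, and let $c$ be a positive integer function on $X$. With $X_\tau:=\{e\in X:c(e)\ge\tau\}$, put
\[
M\langle X,c\rangle:=\bigoplus_{\tau\in c(X)}(M|X_\tau)/X_{\tau+1}.
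\]
By the definition of contraction, every $J\subseteq X$ satisfies
\begin{equation}\label{eq:graded}
J\text{ is a base of }M\langle X,c\rangle
\iff
J\cap X_\tau\text{ is a base of }M|X_\tau\text{ for all }\tau\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mat}]
Fleiner~\cite{Fleiner} proved that, given a linear order for each matroid, we can find in polynomial time a common independent set $I$ such that each $e\notin I$ is spanned in some $M_i$ by elements of $I$ that are better than $e$ in the $i$th order. Apply this after breaking ties. Then every gain has a non-positive coordinate, so $I$ is stable under (W).

Assume (M). If all rules contain both unit vectors, use Lemma~\ref{lem:matalg}. If no rule depends on either coordinate, the stable sets are the common independent sets that contain all elements with rule $\Z^2$. Up to symmetry, the remaining case is that all rules contain $(1,0)$ and none depends on the second coordinate. Then a stable set $I$ satisfies $\lambda_1(e,I)\ge a_1(e)$ for all $e$, so by \eqref{eq:graded} it is a base of $M_1\langle E,a_1\rangle$. Every such base satisfies $\lambda_1(e,I)=\lambda_1(e,E)$. Hence the stable sets are the bases of $M_1\langle E,a_1\rangle$ that are independent in $M_2$ and contain every $e$ with $(a_1(e)-\lambda_1(e,E),0)\in R_e$. Finding one is a matroid intersection problem. Lemma~\ref{lem:mathard} covers all other families.
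\end{proof}

\subsection{Proof of Lemma~\ref{lem:matalg}}

As in Section~\ref{sec:alg}, we maintain a set $F$ that contains all stable sets. For $e\in E$, let $\ell(e)$ be the least $\beta\in\{0\}\cup a_2(E)$ such that
\begin{equation}\label{eq:ell}
\bigl(a_1(e)-\lambda_1(e,F),\ a_2(e)-\beta\bigr)\notin R_e,
\end{equation}
and let $\ell(e):=\infty$ if there is none. Define the \emph{demand} of $e$ by $d(e):=\min\{\ell(e),a_2(e)\}$ if $e\in F$, and by $d(e):=\ell(e)$ otherwise. Put
\[
D:=\{e\in E:d(e)\ge1\},\quad
Q:=\{e\in F:\ell(e)\ge a_2(e)\},\quad
Z:=\{e\in F:\ell(e)>a_2(e)\}.
\]
Then $Z\subseteq Q\subseteq D$, and $d=a_2$ on $Q$. When all demands are finite, we define
\[
N_1:=M_1\langle F,a_1\rangle,\qquad N_2:=M_2\langle D,d\rangle,
\]
and the submodular function
\[
\rho(X):=\rk_{N_2}(Z\cup X)-\rk_{N_2}(Z)+\rk_{N_1}(Q\setminus X)-\rk_{N_1}(Q)\qquad(X\subseteq Q\setminus Z).
\]

Every element of $F\setminus Q$ is a loop of $N_1$. Indeed, an element $e\in F$ that is not a loop has $\lambda_1(e,F)=a_1(e)$, and then $(0,1)\in R_e$ gives $\ell(e)\ge a_2(e)$.

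\begin{algorithm}[ht]
Set $F:=E$.\\
Compute the objects above for the current $F$. If some demand is infinite, output {\bf No} and halt.\\
If $Z$ contains a circuit of $N_2$, delete this circuit from $F$ and go to Step~2.\\
If $\min\rho<0$, delete the inclusion-wise minimal minimizer of $\rho$ from $F$ and go to Step~2.\\
If $\rk_1(F)<\rk_2(D)$, output {\bf No} and halt.\\
Output a set $J$ with $Z\subseteq J\subseteq Q$ that spans $N_1$ and is independent in $N_2$.
\caption{Algorithm for two matroids under (S)}\label{alg:mat}
\end{algorithm}

Since $\rho(\emptyset)=0$, every deletion in Algorithm~\ref{alg:mat} shrinks $F$. Step~4 is submodular function minimization, and we shall see that Step~6 is matroid intersection. Thus the running time is polynomial.

\begin{lemma}\label{lem:key}
Let $I\subseteq F$ be stable, and put $Y:=\{e\in Q:\lambda_2(e,I)>a_2(e)\}$.
\begin{enumerate}
\item[(i)] $\lambda_2(e,I)\ge d(e)$ for every $e\in E$. In particular, all demands are finite.
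\item[(ii)] $I\cap Y=\emptyset$ and $Z\subseteq I\cup Y$.
\item[(iii)] $I\cap Q$ is independent in $N_2/Y$.
\item[(iv)] $I\cap Q$ spans $Q\setminus Y$ in $N_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $e\in I$, then $\lambda_2(e,I)=a_2(e)$. If $e\notin I$, then $g(e,I)\notin R_e$ and $\lambda_1(e,I)\le\lambda_1(e,F)$. So \eqref{eq:ell} holds with $\beta=\lambda_2(e,I)$, which gives $\lambda_2(e,I)\ge\ell(e)$. This proves (i) and (ii).

(iii) Consider the summand of $N_2/Y$ formed by the elements of demand $\tau$. It is a restriction of $M_2/W$, where $W$ consists of the elements of demand greater than $\tau$ and the elements of $Y$ of demand $\tau$. By (i) and the definition of $Y$,
\[
W\subseteq\cl_2(\{f\in I:a_2(f)>\tau\}).
\]
The elements of $I\cap Q$ in this summand have $a_2$-utility exactly $\tau$. Since $I$ is independent in $M_2$, they are independent in $M_2/W$.

(iv) Let $e\in Q\setminus(Y\cup I)$. The second coordinate of $g(e,I)$ is non-negative. Since $(1,0)\in R_e$, the first is non-positive. Thus $e\in\cl_1(\{f\in I:a_1(f)\ge a_1(e)\})$. As $I\subseteq F$, it follows that $I$ spans $e$ in $N_1$. The elements of $I\setminus Q$ are loops of $N_1$, so $I\cap Q$ spans $e$.
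\end{proof}

We first show that no element of a stable set $I\subseteq F$ is deleted. By (ii), a circuit of $N_2$ inside $Z$ is contained in $(I\cap Q)\cup Y$. By (iii), it contains no element of $I$. This settles Step~3.

Let $X$ be the set deleted in Step~4, and put $X':=X\cap Y$. By (ii), $I\cap X\subseteq X\setminus X'$ and $Z\cup X'\subseteq Y\cup((I\cap Q)\setminus X)$. So (iii) shows that $I\cap X$ is independent in $N_2/(Z\cup X')$, and hence
\[
\rk_{N_2}(Z\cup X)-\rk_{N_2}(Z\cup X')\ge|I\cap X|.
\]
By (iv), the set $(Q\setminus X)\cup(I\cap X)$ spans $Q\setminus X'$ in $N_1$, and hence
\[
\rk_{N_1}(Q\setminus X')-\rk_{N_1}(Q\setminus X)\le|I\cap X|.
\]
Together these give $\rho(X')\le\rho(X)$. By minimality, $X=X'\subseteq Y$, so $X\cap I=\emptyset$.

Thus $F$ always contains every stable set. If a stable set $I$ exists, then (i) shows that all demands are finite and that $\rk_2(D)\le|I|\le\rk_1(F)$. So the answers {\bf No} are correct.

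Finally, suppose that Step~6 is reached. Then $Z$ is independent in $N_2$, and $\min\rho=0$. By the matroid intersection theorem~\cite{Edmonds}, a largest common independent set $J'$ of $(N_1|Q)/Z$ and $(N_2|Q)/Z$ has size
\[
\min\rho+\rk_{N_1}(Q)-\rk_{N_1}(Z)=\rk_{N_1}(Q)-\rk_{N_1}(Z).
\]
Since $Q$ spans $N_1$, the set $Z\cup J'$ meets the requirements of Step~6.

Any such set $J$ satisfies $\rk_1(F)\le|J|\le\rk_2(D)$. By Step~5, equality holds, so $J$ is a base of both $N_1$ and $N_2$. By \eqref{eq:graded} and the equality $d=a_2$ on $J$, the set $J$ is independent in $M_1$ and $M_2$, and
\[
\lambda_1(e,J)=\lambda_1(e,F),\qquad\lambda_2(e,J)\ge d(e)\qquad(e\in E).
\]
If $e\notin J$, then $e\notin Z$, so $\ell(e)=d(e)<\infty$. Hence $g(e,J)$ is at most the vector in \eqref{eq:ell} with $\beta=\ell(e)$, and it does not lie in $R_e$. Therefore $J$ is stable. \qed

\subsection{Proof of Lemma~\ref{lem:mathard}}

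By symmetry, assume that (M) fails for $i=1$. Then there are $R,C\in\cR$ and a point $(c_1,c_2)\in C$ such that $(1,0)\notin R$ and $(c_1-1,c_2)\notin C$. We first show that it is NP-hard to decide whether two matroids of equal rank have a stable common base. As in Section~\ref{sec:hard}, it suffices to give values, to which a common constant is added.

The following problem is NP-complete~\cite{CFMY}: given an edge-colored graph $H$ and distinct vertices $y,y'$, decide whether some $y$--$y'$ path is \emph{rainbow}, that is, repeats no color. By adding isolated vertices or unused colors, we may assume that there are $n$ vertices and $n-1$ colors. Give the edges of $H$ values $(1,0)$. For each pair of vertices and each color, add a \emph{filler} edge of that color with values $(0,0)$. Finally, add two edges that share one new color: a bridge to a new vertex, with values $(0,0)$, and an edge $e^*$ between $y$ and $y'$, with values $(c_1,c_2)$. The edge $e^*$ has rule $C$, and all other edges have rule $R$. Let $M_1$ be the graphic matroid, and let $M_2$ allow one edge of each color. Both have rank $n$.

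A common base $I$ is a rainbow spanning tree. It contains the bridge, so it avoids $e^*$. Every other edge outside $I$ has gain at most $(1,0)$, and does not block. The gain of $e^*$ is $(c_1-1,c_2)$ if the $y$--$y'$ path in $I$ lies in $H$, and is $(c_1,c_2)$ otherwise. Moreover, every rainbow path of $H$ extends to a common base by fillers and the bridge. So a stable common base exists if and only if $H$ has a rainbow $y$--$y'$ path.

It remains to carry Lemma~\ref{lem:force} over to matroids. Its hypotheses on $\cR$ hold, and we now use the rules and constants of Section~\ref{sec:force}. Fix a base $B_i$ of each $M_i$, and perform that construction with $B_i$ in place of the old vertices of $V_i$. A new edge at $b\in B_i$ becomes a new element parallel to $b$ in $M_i$. The new edges at a new vertex of $V_i$ form a new parallel class, added to $M_i$ as a direct summand. These operations preserve graphic matroids and partition matroids with unit capacities. Let $I$ be a stable set of the new instance.

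In Case~1, for each $b\in B_2$, one of the two new elements parallel to $b$ lies outside $I$. It is a coloop of $M_1$, so its first gain is $\kappa$, and its second gain must be negative. Hence $b$ is spanned in $M_2$ by elements of $I$ of utility at least $2$, all of which are old.

In Case~2, the element $(z,s)$ is a coloop of $M_1$, so it lies in $I$, as otherwise its first gain would be $\kappa$. Hence the new element parallel to $b\in B_1$ lies outside $I$ and has second gain $c_2$. Its first gain cannot be $h$, so $b$ is spanned in $M_1$ by $I$, and thus by the old elements of $I$.

In both cases, the old elements of $I$ form a common base of the given matroids, and this base is stable because the gains of old elements are unchanged. Conversely, take a stable common base of the given matroids, and in Case~2 add $(z,s)$. Every new element outside this set has gain at most $(\kappa,-\theta)$ in Case~1, and at most $(-h,c_2)$ in Case~2. So the set is stable in the new instance. \qed

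\end{document}
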